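# ONE-SWEEP FENCHEL-YOUNG LIFTING AMPLIFIES HIGH-FREQUENCY ERRORS BEYOND THE EDGE OF CHAOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lifted training replaces backpropagation by block updates on a sum of Fenchel-Young gaps. The LIFTY algorithm makes this cheap by resetting the activations with a forward pass and updating every block once. We ask whether such a sweep reduces the error of the network, and answer this for wide networks with Gaussian initialization and squared loss. The residual evolves under a tangent kernel with a negative part that backpropagation does not have. For tanh, sigmoid and ISRU, we prove that the sign of its high-degree coefficients changes exactly at the edge of chaos. At or beyond this threshold, whatever the penalties and step sizes, all but boundedly many eigenvalues of the kernel are negative, and on every large enough dataset the loss grows to the order of the width. Below it, large penalties give linear convergence to a global minimizer. For ReLU, leaky ReLU and softplus, convergence holds at every depth and initialization scale. Two simple modifications of the weight update remove the instability.

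## 1 INTRODUCTION

Lifted methods train a neural network without the chain rule. They treat the hidden activations as free variables, penalize their deviation from the forward pass, and minimize the resulting objective one block at a time. When the penalty is a Fenchel-Young gap, each block problem is convex and the derivative of the activation is never evaluated.

The LIFTY algorithm (Anonymous, 2027) reduces each iteration to a forward pass, one backward sweep over the activations, and one step on every weight matrix. The forward pass may increase the lifted objective, and the convergence theory of LIFTY assumes that these increases are summable. Whether the algorithm fits the data is thus left to a hypothesis on its own trajectory.

Our question comes from the order of the updates. The input of a layer is corrected before its weights are, so the weights are trained only on the error that the layer below has not absorbed. *Can this leftover error point in the wrong direction?* For one sample in a wide network it cannot, because the damping in LIFTY lets the layer below absorb only a fraction of the error. We show that for a dataset it can, in all but boundedly many directions.

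The mechanism is easy to see for tanh. At large width, the sweep replaces the derivative $\phi=\sigma'$ in the update of each intermediate layer by $\phi-\alpha\phi^2$, for some $\alpha>0$. Since $\phi^2=(4\phi-\phi'')/6$, this multiplies the Fourier transform of $\phi$ by $1-\alpha(4+\omega^2)/6$, which is negative at high frequencies however small $\alpha$ is. The first and last layers still contribute with the correct sign. Our main task is to decide which contribution wins.

We make two contributions.

- **A sharp threshold for sigmoidal activations.** The negative contribution wins at all high degrees if and only if the initialization is at or beyond the edge of chaos. The threshold depends on neither the penalties nor the step sizes. Once it is reached, the loss blows up on every large enough dataset, for all labels.
- **Global convergence without a descent hypothesis.** LIFTY converges linearly for rectifiers, and for sigmoidal activations below the threshold when the penalties are large. Two modified updates converge on both sides of the threshold.

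Table 1 compares these results with earlier ones. The proofs are in the appendix.

Table 1: Guarantees for lifted and related layerwise methods.

| Analysis | Activation update | Descent assumed | Conclusion |
|---|---|---|---|
| Zeng et al. (2019) | block minimization, no reset | no | critical point of the lifted objective |
| Ishikawa et al. (2025) | one sweep, predictive coding | no | width scaling of the first update |
| Anonymous (2027) | one sweep | yes | stationary limit points |
| This work | one sweep | no | global convergence or blow-up at large width |

**Notations.** There are $n$ samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and $L\ge3$ layers, with hidden width $N$. A subscript $i$ selects the column of sample $i$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\odot$ is the entrywise product. For a power series $F(\rho)$, we write $[F]_m$ for the coefficient of $\rho^m$ and $\mathbf F$ for the Gram matrix $(F(\langle x_i,x_j\rangle))_{ij}$. The symbols $\lesssim$ and $\asymp$ hide positive constants, and the constants $c,C$ may change between occurrences.

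## 2 RELATED WORK ON LIFTED AND WIDE NETWORKS

Carreira-Perpiñán & Wang (2014) introduced auxiliary activations with quadratic penalties. Zeng et al. (2019) proved that block coordinate descent on such objectives converges to critical points. Writing $\sigma=\nabla\Psi^*$, the Fenchel-Young version is

$$\mathcal F(W,X)=\tfrac12\|y-W_LX_L\|^2+\sum_{l=1}^{L-1}\mu_l\Big(\Psi^*(W_lX_l)+\Psi(X_{l+1})-\langle W_lX_l,X_{l+1}\rangle\Big).\tag{1}$$

It was developed by Gu et al. (2020), Li et al. (2020) and Wang & Benning (2023), and it is the objective behind LIFTY. Zach & Estellers (2019) observed that earlier liftings keep the network nearly linear. Zach (2021) showed that equation 1 has backpropagation as a limit case.

In another line, wide networks trained by gradient descent follow the neural tangent kernel (Jacot et al., 2018). Its positivity gives global convergence (Du et al., 2019; Chizat et al., 2019). Analogous kernels are known for feedback alignment (Bordelon & Pehlevan, 2023) and surrogate gradients (Eilers et al., 2024). Closest to our setting, Ishikawa et al. (2025) derive width scalings for predictive coding with one sequential sweep. Innocenti et al. (2026) show that equilibrated predictive coding recovers the backpropagation gradient in wide linear networks.

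These works do not determine whether one sweep of a nonlinear lifted method reduces the loss. We settle this using several existing tools. The Hermite expansion of deep kernels is due to Daniely et al. (2016), and its interpretation as a branching process to Liang & Tran-Bach (2020). The decay of Hermite coefficients of analytic functions goes back to Hille (1940) and was applied to tanh by Panigrahi et al. (2020) and Murray et al. (2023). Our truncation arguments follow the single-big-jump method for heavy-tailed sums (Nagaev, 1969; Denisov et al., 2010).

## 3 THE TANGENT KERNEL OF A FENCHEL-YOUNG SWEEP

We study full-batch LIFTY with squared loss, no biases and no regularizer. The sweep runs from the output to the input, as in Theorem 3 of Anonymous (2027).

**Algorithm 1** One iteration of LIFTY (Anonymous, 2027)

1. *Forward pass.* Let $P_1=X_1=[x_1,\dots,x_n]$ and $A_l=W_lP_l$. Put $P_{l+1}=\sigma(A_l)$ for $l<L$, and $P_{L+1}=A_L$.
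2. *Sweep.* Set $X_{L+1}=y$. For $l=L,\dots,2$, set
$$X_l=\sigma\big(A_{l-1}+\eta_lW_l^\top(X_{l+1}-P_{l+1})\big),\tag{2}$$
where $\eta_L=1/\mu_{L-1}$ and $\eta_l=\mu_l/(\mu_{l-1}+\mu_lL_\sigma^2\|W_l\|^2)$ for $l<L$.
3. *Weights.* With $R_l=X_{l+1}-\sigma(W_lX_l)$ for $l<L$ and $R_L=y-W_LX_L$, set
$$W_l^+=W_l+\gamma_lR_lX_l^\top.\tag{3}$$

The residual is $r=y-A_L$, viewed in $\mathbb R^n$, and the training loss is $\mathcal L=\frac12\|r\|^2$.

**Assumption 1** (Activation). The function $\sigma$ is nondecreasing, $L_\sigma$-Lipschitz and not affine. Finitely many break points split $\mathbb R$ into intervals on which $\phi=\sigma'$ is Lipschitz.

**Assumption 2** (Data and scaling). The inputs are unit vectors with $x_i\ne\pm x_j$ for $i\ne j$. The initial weights $W^{(0)}$ have independent centered Gaussian entries, of variance $s_1^2$ in the first layer and $s_l^2/N$ in layer $l\ge2$. The step sizes are $\gamma_1=\bar\gamma_1$ and $\gamma_l=\bar\gamma_l/N$ for $l\ge2$. The data, the depth and the positive numbers $s_l,\mu_l,\bar\gamma_l$ are fixed as $N\to\infty$.

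Both assumptions hold throughout. The factor $1/N$ is the one required by the LIFTY rule $\gamma_l\le1/(L_\sigma\|X_l\|^2)$.

Let $\Sigma_1(\rho)=\rho$ and $q_l=s_l^2\Sigma_l(1)$. Let $(u_l,v_l)$ be centered Gaussian with variances $q_l$ and covariance $s_l^2\Sigma_l(\rho)$. Define

$$\Sigma_{l+1}=\mathbb E[\sigma(u_l)\sigma(v_l)],\qquad\dot\Sigma_l=\mathbb E[\phi(u_l)\phi(v_l)],\qquad T_l=\mathbb E[\phi(u_l)\phi(v_l)^2].\tag{4}$$

Put $\Gamma_L=1$, and for $l<L$ put $\Gamma_l=s_{l+1}^2\dot\Sigma_l\Gamma_{l+1}$ and $\tilde\Gamma_l=s_{l+1}^2T_l\Gamma_{l+1}$. Let $\bar\eta_l$ be $\eta_l$ with $\|W_l\|$ replaced by $2s_l$, and set

$$\pi_l=\bar\eta_{l+1}\cdots\bar\eta_L,\qquad\alpha_l=\bar\eta_ls_l^2\,\mathbb E[\phi(u_{l-1})],\qquad\chi_l=s_l^2\,\mathbb E[\phi(u_{l-1})^2].\tag{5}$$

For $2\le l<L$ we have $\bar\eta_l\le1/(4L_\sigma^2s_l^2)$. Hence $\alpha_l\le1/(4L_\sigma)$ and $\bar\eta_l\chi_l\le1/4$.

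**Definition 1** (Lifted tangent kernel). The kernel of the sweep is $K=K^+-K^-$, where

$$K^+=\bar\gamma_L(1-\alpha_L)\Sigma_L+\sum_{l=1}^{L-1}\bar\gamma_l\pi_l\,\Sigma_l\Gamma_l,\qquad K^-=\sum_{l=2}^{L-1}\bar\gamma_l\pi_l\alpha_l\,\Sigma_l\tilde\Gamma_l.\tag{6}$$

The term $K^+$ is a layerwise reweighting of the neural tangent kernel. The term $K^-$ accounts for the error absorbed below each intermediate layer. With one hidden layer it would be an empty sum.

We measure displacements by $\operatorname{dist}(W,W')=\|W_1-W_1'\|_F+\sqrt N\sum_{l\ge2}\|W_l-W_l'\|_F$.

**Proposition 1** (One iteration). There is a constant $C$ such that every $\delta>0$ admits an $\varepsilon>0$ with the following property. With probability tending to one, all $W$ with $\operatorname{dist}(W,W^{(0)})\le\varepsilon\sqrt N$ satisfy

$$\|r^+-(I-\mathbf K)r\|\le\delta\|r\|,\qquad\operatorname{dist}(W^+,W)\le C\|r\|,\qquad\|r\|\le C\sqrt N,\tag{7}$$

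where $r^+$ is the residual at $W^+$.

The behavior of LIFTY is therefore decided by the spectrum of the symmetric matrix $\mathbf K$.

## 4 SIGN OF THE KERNEL

### 4.1 RECTIFIERS

We call $\sigma$ a *rectifier* if $\phi(t)+\phi(-t)$ is constant almost everywhere. This covers ReLU, leaky ReLU and softplus.

**Proposition 2.** If $\sigma$ is a rectifier and $\alpha_L\le1$, then $0\le[K^-]_m\le\frac12[K^+]_m$ for all $m$.

### 4.2 SIGMOIDAL ACTIVATIONS

**Definition 2** (Sigmoidal activation). We call $\sigma$ *sigmoidal* if, for some integrable $\nu\ge0$ and some $a,\tau>0$,

$$\phi(t)=\int_0^\infty e^{-\lambda t^2/2}\nu(\lambda)\,d\lambda,\qquad\nu(\lambda)\asymp\lambda^{a-1}e^{-\tau^2\lambda/2}\quad(\lambda\to\infty).\tag{8}$$

Thus $\phi$ is a mixture of Gaussians with singularities of order $a$ at $\pm\mathrm i\tau$. The examples in Table 2 are verified in Section B.3.

Table 2: Sigmoidal activations.

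| Activation | $\phi(t)$ | $a$ | $\tau$ |
|---|---|---|---|
| tanh | $\cosh^{-2}t$ | $2$ | $\pi/2$ |
| sigmoid | $\frac14\cosh^{-2}(t/2)$ | $2$ | $\pi$ |
| ISRU | $(1+t^2)^{-3/2}$ | $3/2$ | $1$ |
| arctan | $(1+t^2)^{-1}$ | $1$ | $1$ |

Layer $l$ multiplies the mean square of a small perturbation of the preactivations by $\chi_l$. The value $\chi_l=1$ is known as the edge of chaos (Poole et al., 2016). Its finite-depth form is $\Lambda=1$, where

$$\Lambda=\max_{2\le l\le L-1}\chi_2\chi_3\cdots\chi_l.\tag{9}$$

Let $\mathbb D$ be the set of odd positive integers if $\sigma(0)=0$, and of all nonnegative integers otherwise. The coefficients of $K^\pm$ vanish outside $\mathbb D$.

**Theorem 1** (Sharp threshold). *Let $\sigma$ be sigmoidal. For all penalties and step sizes, as $m\to\infty$ in $\mathbb D$,*

$$\frac{[K^+]_m}{[K^-]_m}\longrightarrow\begin{cases}+\infty&\text{if }\Lambda<1,\\0&\text{if }\Lambda\ge1.\end{cases}$$

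*In particular, $[K]_m$ is eventually positive in the first case and eventually negative in the second.*

The monomial $\rho^m$ is a nonnegative combination of Gegenbauer polynomials of degree at most $m$. So when $\Lambda\ge1$, the kernel acts with the wrong sign on spherical harmonics of high degree.

**Remark 1.** If $\sigma(0)=0$, the Gaussian Poincaré inequality gives $q_2<\chi_2q_1$. Every initialization that preserves the variance of the preactivations therefore has $\Lambda>1$. For tanh, the bound $\cosh t\le e^{t^2/2}$ gives $\chi_2\ge s_2^2(1+4s_1^2)^{-1/2}$. Thus $s_1=1$ with the customary gain $s_2=5/3$ is beyond the threshold, whereas gains $s_l\le1$ are below it.

## 5 DIVERGENCE AND CONVERGENCE GUARANTEES

We now turn these signs into statements about the iterates. The initial loss $\mathcal L^{(0)}$ is bounded in probability as $N\to\infty$.

**Theorem 2** (Divergence). *Let $\sigma$ be sigmoidal and $\Lambda\ge1$, with arbitrary penalties and step sizes. There is an integer $n_0$ such that, for every dataset in $\mathbb R^d$ with $n>n_0$, the matrix $\mathbf K$ has at least $n-n_0$ negative eigenvalues. For each such dataset there are $c,C>0$ with*

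$$\lim_{N\to\infty}\mathbb P\Big(\max_{k\le C\log N}\mathcal L^{(k)}\ge cN\Big)=1.$$

*The integer $n_0$ depends on the step sizes only through an upper bound on their ratios.*

Shrinking all the steps therefore does not help. For the converse, we call the parameters *admissible* if

$$\mu_{L-1}>L_\sigma s_L^2,\qquad\bar\gamma_L\|\mathbf\Sigma_L\|\le1,\qquad\bar\gamma_lL_\sigma\|\mathbf\Sigma_l\|\le1\quad(l<L).\tag{10}$$

These are the large-width forms of the conditions that Anonymous (2027) imposes on the block updates. They imply $\alpha_L<1$.

**Theorem 3** (Global convergence). *Suppose that the parameters are admissible and that either*

*(a) $\sigma$ is a rectifier, or*

*(b) $\sigma$ is sigmoidal, $\Lambda<1$ and $\mu_{L-1}\ge\mu^*$, where $\mu^*$ depends only on $\sigma$, the scales $s_l$, and the ratios $\mu_l/\mu_{l-1}$ and $\bar\gamma_l/\bar\gamma_L$.*

*Then there is $\varrho<1$ such that, with probability tending to one, $\|r^{(k)}\|\le\varrho^k\|r^{(0)}\|$ for all $k$, and the weights converge to a global minimizer of $\mathcal L$.*

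The forward-pass hypothesis of Anonymous (2027) asks for a summable sequence $\varepsilon_k$ with $\mathcal F^{(k)}\ge\mathcal L^{(k)}-\varepsilon_k$. Under Theorem 3 it holds with $\varepsilon_k=\mathcal L^{(k)}$.

The instability can also be removed by changing the weight update.

**Proposition 3** (Two repairs). For every activation in Assumption 1 and every $\Lambda$, the conclusion of Theorem 3 holds after either of the following changes.

(i) Use admissible parameters, and replace $R_l$ by $X_{l+1}-P_{l+1}$ for $l<L$.

(ii) Replace $X_l^\top$ in equation 3 by $X_l^\top(X_lX_l^\top+\varepsilon_0I)^{-1}$, with $\varepsilon_0>0$ fixed. Use $\mu_{L-1}>L_\sigma s_L^2$ and width-independent steps $\gamma_L\le1$ and $\gamma_l\le1/L_\sigma$ for $l<L$.

Neither modification is new. The first follows Fenchel backpropagation (Zach, 2021) and the fixed-prediction rule of predictive coding (see Ishikawa et al., 2025), and it saves one matrix product per intermediate layer. The second is the preconditioned variant of Anonymous (2027), introduced there to simplify the step-size bound. Our results show that it can decide whether training converges.

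**Remark 2** (Scope). The negative eigenvalues may be very small. We do not estimate $n_0$, the constant $C$, or the width at which Theorem 2 takes effect. The theorem follows the iterates until the loss has order $N$ and says nothing about later times. It does not contradict the conditional theorems of Anonymous (2027), or the experiments there, which lie outside our setting.

## 6 CONCLUSION

Correcting the input of a layer before its weights subtracts a term from the tangent kernel. For rectifiers this costs at most a factor of two. For sigmoidal activations it reverses the sign of every high-degree coefficient exactly when the initialization reaches the edge of chaos, and no fixed choice of penalties or step sizes prevents this. Cross-entropy losses, repeated sweeps and feature-learning scalings remain open.

## REPRODUCIBILITY STATEMENT

All results are theoretical, and no experiments were run. Appendix A states the classical facts that we use, and Appendix B contains the proofs.

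## A MATHEMATICAL FACTS AND REMINDERS

**Fact 1** (Hermite expansions). Let $G$ be standard normal and $h_k$ the orthonormal Hermite polynomials. Put $\hat f_{l,k}=\mathbb E[f(\sqrt{q_l}G)h_k(G)]$ and $Q_l=\Sigma_l/\Sigma_l(1)$. Mehler's formula and integration by parts give

$$\mathbb E[f(u_l)g(v_l)]=\sum_{k\ge0}\hat f_{l,k}\,\hat g_{l,k}\,Q_l(\rho)^k,\qquad\hat\sigma_{l,k}=\sqrt{q_l/k}\;\hat\phi_{l,k-1}\quad(k\ge1).\tag{11}$$

In particular, $\Sigma_l$, $\dot\Sigma_l$ and $\Gamma_l$ have nonnegative summable coefficients.

**Fact 2** (Gram matrices). If $F$ has nonnegative summable coefficients, then $\mathbf F\succeq0$. If infinitely many are positive, then $\mathbf F\succ0$, because $(\langle x_i,x_j\rangle^m)_{ij}\to I$. Schur's inequality states that $\|M\odot M'\|\le\|M\|\max_iM'_{ii}$ for $M,M'\succeq0$.

It follows that $\mathbf\Sigma_l\succ0$ for $l\ge2$. Indeed, $\sigma$ is not a polynomial, so $\Sigma_2$ has infinitely many positive coefficients. Moreover $[\Sigma_{l+1}]_m\ge\hat\sigma_{l,1}^2[Q_l]_m$, and $\hat\sigma_{l,1}>0$.

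**Fact 3** (Local limit theorem; Gnedenko & Kolmogorov, 1954). Let $\zeta_i$ be i.i.d. integers with mean $\bar\zeta$ and variance $s^2\in(0,\infty)$, supported in $z_0+h\mathbb Z$ with $h$ maximal. Uniformly in $m\in kz_0+h\mathbb Z$, as $k\to\infty$,

$$\sqrt k\,\mathbb P(\zeta_1+\dots+\zeta_k=m)=\frac h{s\sqrt{2\pi}}\,e^{-(m-k\bar\zeta)^2/(2ks^2)}+o(1).$$

## B PROOFS

### B.1 THE TANGENT KERNEL

We first work at initialization. Given the previous layers, the rows of $A_l$ are i.i.d. centered Gaussian vectors. Induction and the law of large numbers therefore give three limits.

- For $2\le l\le L$, we have $P_l^\top P_l/N\to\mathbf\Sigma_l$ in probability.
- For $l<L$, the empirical law of the rows of $A_l$ converges weakly to $\mathcal N(0,s_l^2\mathbf\Sigma_l)$ in probability.
- The residual $r^{(0)}$ converges in law to $\mathcal N(y,s_L^2\mathbf\Sigma_L)$.

Also $\|W_L\|\to s_L$, and $\|W_l\|\to2s_l$ for $2\le l<L$ (Geman, 1980).

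Let $D_{l,i}=\operatorname{diag}\phi(A_{l,i})$. The *backward vector* of level $L$ is the scalar $1$. A backward vector of level $l-1$ has the form $\Delta W_l^\top z$, where $z$ has level $l$ and $\Delta$ is a fixed, possibly empty, product of matrices $D_{l-1,i}$. Examples are the gradients $g_{L,i}=1$ and $g_{l-1,i}=D_{l-1,i}W_l^\top g_{l,i}$.

**Lemma 1** (Backward vectors). For $z,z'$ of level $l\ge2$ and $\Delta$ as above,

$$\langle W_l^\top z,\Delta W_l^\top z'\rangle=s_l^2\langle z,z'\rangle\,\frac{\operatorname{tr}\Delta}N+o_{\mathbb P}(1).\tag{12}$$

For $z$ of level below $L$, the restriction of $z$ to a set $J$ of coordinates satisfies $\|z_J\|\le C(|J|/N)^{1/4}+o_{\mathbb P}(1)$, uniformly in $J$.

*Proof.* We use Gaussian conditioning, as in Arora et al. (2019). For $l\ge2$, let $\Pi_l$ project onto the column span of $P_l$, and let $W_l'$ be an independent copy of $W_l$. Put $\tilde W_l=W_l(I-\Pi_l)+W_l'\Pi_l$. Given the earlier layers and their copies, $\tilde W_l$ has the law of $W_l$ and is independent of $A_l=W_l\Pi_lP_l$. Hence the $\tilde W_l$ are independent of each other and of the forward pass.

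Define $\tilde z$ by replacing each $W_l$ in $z$ by $\tilde W_l$, keeping the diagonal factors. Then

$$W_l^\top z-\tilde W_l^\top\tilde z=W_l^\top(z-\tilde z)+\Pi_l(W_l-W_l')^\top\tilde z.$$

For $l=L$, the last term has mean square at most $2s_L^2n/N$. For $l<L$, it equals $M\tilde W_L^\top$, where $M$ has rank at most $n$, has norm $O_{\mathbb P}(1)$, and is independent of $\tilde W_L$. In both cases it is $O_{\mathbb P}(N^{-1/2})$. By induction, $\|z-\tilde z\|=o_{\mathbb P}(1)$ at every level.

Now condition on the forward pass and on $\tilde W_{l+1},\dots,\tilde W_L$. The coordinates of $(\tilde W_l^\top\tilde z,\tilde W_l^\top\tilde z')$ are then i.i.d. centered Gaussian pairs, with variances $O(1/N)$ and covariance $s_l^2\langle\tilde z,\tilde z'\rangle/N$. Chebyshev's inequality gives equation 12. It also gives $\|\Delta\tilde W_l^\top\tilde z\|_4^4\le C/N$ with probability tending to one. The last claim follows from $\|\tilde z_J\|\le|J|^{1/4}\|\tilde z\|_4$. □

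*Proof of Proposition 1.* Fix $\varepsilon\le1$. The bounds below hold with probability tending to one, uniformly over the ball of radius $\varepsilon\sqrt N$, with $C$ independent of $\varepsilon$. The symbols $D_{l,i}$ and $g_{l,i}$ keep their values at initialization.

**Step 1 – Size of the updates.** In the ball, $\|W_l-W_l^{(0)}\|\le\varepsilon$ for $l\ge2$. Induction on the layers gives $\|A_l-A_l^{(0)}\|_F\le C\varepsilon\sqrt N$, and hence $\|r\|\le C\varepsilon\sqrt N$. Since $\sigma$ is Lipschitz, equation 2 gives $\|X_l-P_l\|_F+\|R_l\|_F\le C\|r\|$. Since $\|X_l\|_F\le C\sqrt N$ for $2\le l\le L$, equation 3 gives $\operatorname{dist}(W^+,W)\le C\|r\|$. In particular, $W^+$ lies within distance $C\varepsilon\sqrt N$ of $W^{(0)}$.

**Step 2 – An exact identity.** For vectors $p,e$, we have $\sigma(p+e)-\sigma(p)=\operatorname{diag}\big(\int_0^1\phi(p+te)\,dt\big)e$. For $l<L$, define three such secant matrices starting from $A_{l,i}$:

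- $D'_{l,i}$ ends at the new preactivation $A^+_{l,i}$;
- $D''_{l,i}$ ends at the argument of $\sigma$ that defines $X_{l+1,i}$;
- $D'''_{l,i}$ ends at $W_lX_{l,i}$.

Set $D'''_{L,i}=g'_{L,i}=g''_{L,i}=1$ and

$$g'_{l-1,i}=D'_{l-1,i}(W_l^+)^\top g'_{l,i},\qquad g''_{l-1,i}=D''_{l-1,i}W_l^\top g''_{l,i}.$$

With the convention $\eta_1=0$, Algorithm 1 gives

$$X_{l+1,j}-P_{l+1,j}=\eta_{l+1}\cdots\eta_L\,g''_{l,j}\,r_j,\qquad R_{l,j}=\eta_{l+1}\cdots\eta_L\big(g''_{l,j}-\eta_lD'''_{l,j}W_lg''_{l-1,j}\big)r_j.$$

Unrolling $A_l^+-A_l=W_l^+(P_l^+-P_l)+(W_l^+-W_l)P_l$ gives $r_i-r_i^+=\sum_l\langle g'_{l,i},(W_l^+-W_l)P_{l,i}\rangle$. Therefore $r^+=(I-\mathbf K_W)r$, where

$$(\mathbf K_W)_{ij}=\sum_{l=1}^L\gamma_l\langle P_{l,i},X_{l,j}\rangle\,\eta_{l+1}\cdots\eta_L\Big(\langle g'_{l,i},g''_{l,j}\rangle-\eta_l\big\langle W_l^\top D'''_{l,j}g'_{l,i},\,g''_{l-1,j}\big\rangle\Big).\tag{13}$$

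**Step 3 – Comparison with the initialization.** The endpoints of every secant lie within $C\varepsilon\sqrt N$ of $A^{(0)}_{l,i}$. So all but $C\varepsilon N$ of their coordinates have moved by at most $\sqrt\varepsilon$. Also, all but $C\sqrt\varepsilon N$ coordinates of $A_{l,i}^{(0)}$ are farther than $\sqrt\varepsilon$ from the break points of $\phi$.

Each secant matrix thus differs from $D_{l,i}$ by at most $C\sqrt\varepsilon$ outside a set of $C\sqrt\varepsilon N$ diagonal entries, and by at most $L_\sigma$ on that set. By Lemma 1, the difference maps a backward vector to a vector of norm at most $C\varepsilon^{1/8}$.

The four vectors in the bracket of equation 13 are products of bounded factors. Replace these factors by their initial values, starting from the right, so that each difference acts on a backward vector. The bracket changes by at most $C\varepsilon^{1/8}$. The factor in front of it is within $C\varepsilon$ of $\bar\gamma_l\pi_l(\mathbf\Sigma_l)_{ij}$.

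**Step 4 – The limit.** Evaluate all kernels at $\rho=\langle x_i,x_j\rangle$. Repeated use of equation 12 gives $\langle g_{l,i},g_{l,j}\rangle\to\Gamma_l$ and $\langle D_{l,j}g_{l,i},g_{l,j}\rangle\to\tilde\Gamma_l$. One more use gives, for $2\le l<L$,

$$\bar\eta_l\big\langle(W_l^{(0)})^\top D_{l,j}g_{l,i},\ D_{l-1,j}(W_l^{(0)})^\top g_{l,j}\big\rangle\to\alpha_l\tilde\Gamma_l.$$

For $l=L$ the corresponding limit is $\alpha_L$. Hence $\|\mathbf K_W-\mathbf K\|\le C\varepsilon^{1/8}$, which is at most $\delta$ for small $\varepsilon$. □

### B.2 RECTIFIERS

*Proof of Proposition 2.* Write $\phi=\bar\phi+\phi_o$, with $\bar\phi$ constant and $\phi_o$ odd. The function $J_l=\mathbb E[\phi_o(u_l)\phi_o(v_l)]$ has nonnegative coefficients by equation 11. Since $(u_l,v_l)$ and $(-u_l,-v_l)$ have the same law,

$$\dot\Sigma_l=\bar\phi^2+J_l,\qquad T_l=\bar\phi\,\mathbb E[\phi(v_l)^2]+2\bar\phi J_l.$$

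We have $\bar\phi\le L_\sigma$ and $\mathbb E[\phi(v_l)^2]\le L_\sigma\bar\phi$. So $0\le T_l\le2L_\sigma\dot\Sigma_l$ coefficientwise. Since $\alpha_l\le1/(4L_\sigma)$, each term of $K^-$ is at most half the corresponding term of $K^+$. □

### B.3 SIGMOIDAL ACTIVATIONS AND THE BRANCHING PROCESS

We first verify Table 2. The function $(1+t^2/\tau^2)^{-a}$ satisfies equation 8, with $\nu$ the gamma density of shape $a$ and rate $\tau^2/2$. This covers ISRU and arctan.

For tanh, use $\cosh^{-2}t=\prod_{j\ge1}(1+t^2/\tau_j^2)^{-2}$ with $\tau_j=(j-\frac12)\pi$. Then $\nu$ is the density of a sum of independent gamma variables, a rescaled Pólya-Gamma law (Polson et al., 2013). Let $\tau=\tau_1$, and let $U$ be the sum of the terms with $j\ge2$. Then

$$\nu(\lambda)=\tfrac14\tau^4e^{-\tau^2\lambda/2}\,\mathbb E\big[(\lambda-U)_+e^{\tau^2U/2}\big],\qquad\mathbb E\,e^{\tau^2U/2}=\prod_{j\ge2}(1-\tau^2/\tau_j^2)^{-2}<\infty.$$

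Monotone convergence gives equation 8 with $a=2$. The sigmoid follows by rescaling.

In the rest of this section and in Section B.4, $\sigma$ is sigmoidal. Put

$$b_l=\frac{2\tau}{\sqrt{q_l}},\qquad p_{l,k}=\frac{\hat\sigma_{l,k}^2}{\Sigma_{l+1}(1)},\qquad\theta_l(k)=\frac{\widehat{(\phi^2)}_{l,k-1}}{\hat\phi_{l,k-1}}\quad(k\text{ odd}),$$

and $\theta_l(k)=0$ for even $k$. The $p_{l,k}$ form a probability distribution in $k$. Since $\sigma-\sigma(0)$ is odd, $p_{l,k}=0$ for even $k\ge2$, and $p_{l,0}>0$ exactly when $\sigma(0)\ne0$.

**Lemma 2** (Hermite coefficients). For odd $k$, the numbers $p_{l,k}$ and $\theta_l(k)$ are positive, and

$$p_{l,k}\asymp k^{a-5/2}e^{-b_l\sqrt k},\qquad\theta_l(k)\asymp k^{a/2}.\tag{14}$$

*Proof.* Write $q=q_l$. Integrating each Gaussian in equation 8 against $h_{2j}$ gives

$$\hat\phi_{l,2j}=(-1)^j\,2^{-j}\binom{2j}j^{1/2}\int_0^\infty(1+q\lambda)^{-1/2}\Big(1+\frac1{q\lambda}\Big)^{-j}\nu(\lambda)\,d\lambda.$$

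The prefactor has modulus $\asymp j^{-1/4}$. Any bounded range of $\lambda$ contributes $O(e^{-cj})$. On the remaining range, use

$$e^{-j/(q\lambda)}\le\Big(1+\frac1{q\lambda}\Big)^{-j}\le e^{-j/(1+q\lambda)},$$

and shift $\lambda$ by $1/q$ in the upper bound. The integral is then comparable to

$$\int_1^\infty\lambda^{a-3/2}e^{-j/(q\lambda)-\tau^2\lambda/2}\,d\lambda\asymp j^{(a-1)/2}e^{-\tau\sqrt{2j/q}},$$

by Laplace's method after the substitution $\lambda=\sqrt j\,x$. With equation 11, this gives the first estimate.

The mixing density of $\phi^2$ is $\nu*\nu$. With $\tilde\nu(\lambda)=e^{\tau^2\lambda/2}\nu(\lambda)$, we have

$$e^{\tau^2\lambda/2}(\nu*\nu)(\lambda)=2\int_0^{\lambda/2}\tilde\nu(x)\tilde\nu(\lambda-x)\,dx\asymp\lambda^{2a-1}.$$

So the same computation applies to $\phi^2$, with the same sign $(-1)^j$ and with $2a$ in place of $a$. Taking the ratio gives the second estimate. □

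Let $\xi_{l,i}$, for $l<L$ and $i\ge1$, be independent with law $(p_{l,k})_k$. We call them *family sizes*. Define a branching process that runs from the output to the input, together with a weighted count of each generation:

$$Z_L=1,\qquad Z_l=\sum_{i\le Z_{l+1}}\xi_{l,i},\qquad\Theta_l=\sum_{i\le Z_{l+1}}\xi_{l,i}\,\theta_l(\xi_{l,i}).$$

By Lemma 2, these variables have moments of all orders. Also $Z_1\in\mathbb D$ almost surely.

**Lemma 3** (Branching representation). Let $w_l=q_L\bar\gamma_l\pi_l/s_l^2$ for $l<L$, and $w_L=q_L\bar\gamma_L(1-\alpha_L)/s_L^2$. Then

$$[K^+]_m=\sum_{l=1}^Lw_l\,\mathbb E[Z_l;Z_1=m],\qquad[K^-]_m=\sum_{l=2}^{L-1}w_l\alpha_l\,\mathbb E[\Theta_l;Z_1=m].\tag{15}$$

*Proof.* Let $F_l(t)=\sum_kp_{l,k}t^k$. By equation 11, $Q_{l+1}=F_l\circ Q_l$. So $Q_l$ is the generating function of the number of descendants in generation $1$ of one individual in generation $l$. Equation 11 also gives

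$$s_{l+1}^2\dot\Sigma_l=\frac{q_{l+1}}{q_l}F_l'(Q_l),\qquad s_{l+1}^2T_l=\frac{q_{l+1}}{q_l}\sum_{k\ge1}k\,\theta_l(k)\,p_{l,k}\,Q_l^{k-1}.\tag{16}$$

By the chain rule, $\Gamma_l=(q_L/q_l)\,\mathbb E[Z_lQ_l^{Z_l-1}]$. Since $\Sigma_l=q_lQ_l/s_l^2$, we obtain

$$\Sigma_l\Gamma_l=\frac{q_L}{s_l^2}\,\mathbb E[Z_l\rho^{Z_1}],$$

$$\Sigma_l\tilde\Gamma_l=\frac{q_L}{s_l^2}\,\mathbb E\big[Z_{l+1}Q_{l+1}^{Z_{l+1}-1}\big]\sum_kk\,\theta_l(k)\,p_{l,k}\,Q_l^k=\frac{q_L}{s_l^2}\,\mathbb E[\Theta_l\rho^{Z_1}].$$

Substituting in equation 6 proves the claim. □

Let $\bar\xi_l=\mathbb E\,\xi_{l,1}$. At $\rho=1$, equation 16 reads $\bar\xi_l=\chi_{l+1}q_l/q_{l+1}$. Equivalently,

$$b_{l+1}\big/\sqrt{\bar\xi_l}=b_l\big/\sqrt{\chi_{l+1}}.\tag{17}$$

This identity is how the edge of chaos enters the argument.

### B.4 THE THRESHOLD

**Lemma 4** (Sums with stretched-exponential tails). Let $f$ be concave and nondecreasing on $[0,\infty)$, with $0\le f(x)\le b\sqrt x$. Let $S_k$ be a sum of $k$ independent copies of $\xi\ge0$, with mean $\bar\xi>0$ and $\mathbb E[\xi e^{f(\xi)}]<\infty$. Then, as $k\to\infty$,

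$$\mathbb E\,e^{f(S_k)}\le\exp\Big((1+o(1))\,b\sqrt{\bar\xi k}\Big).$$

*Proof.* The function $f_\lambda(x)=\min(\lambda x,f(x))$ is concave and vanishes at $0$, so it is subadditive. Also $f\le f_\lambda+b^2/(4\lambda)$. By $e^x\le1+xe^x$ and dominated convergence,

$$\mathbb E\,e^{f_\lambda(\xi)}\le1+\lambda\,\mathbb E[\xi e^{f_\lambda(\xi)}]=1+\lambda(\bar\xi+o(1))\qquad(\lambda\to0).$$

Hence $\log\mathbb E\,e^{f(S_k)}\le b^2/(4\lambda)+k\lambda(\bar\xi+o(1))$. Take $\lambda=b/(2\sqrt{\bar\xi k})$. □

Write $\beta(Z)=\sup\{b:\mathbb E\,e^{b\sqrt Z}<\infty\}$. Lemma 2 gives $\beta(Z_{L-1})=b_{L-1}$. Lemma 4, applied conditionally on $Z_{l+1}$ with $f(x)=b\sqrt x$, gives $\beta(Z_l)\ge\min\big(b_l,\ \beta(Z_{l+1})/\sqrt{\bar\xi_l}\big)$. Induction and equation 17 then yield

$$\beta(Z_l)\ge b_l\min_{l\le j<L}(\chi_{l+1}\cdots\chi_j)^{-1/2}>0,\qquad\beta(Z_2)\ge b_1\sqrt{\bar\xi_1/\Lambda},\tag{18}$$

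where an empty product equals $1$.

*Proof of Theorem 1.* Put

$$Y=\sum_{l=2}^LZ_l,\qquad\Theta=\sum_{l=2}^{L-1}\Theta_l,\qquad\omega_m=m^{a-5/2}e^{-b_1\sqrt m}.$$

We prove two estimates along $\mathbb D$. Neither involves the penalties or the step sizes.

$$\Lambda<1:\qquad\mathbb E[\Theta;Z_1=m]\lesssim\sqrt{m+1}\;\mathbb P(Z_1=m),\tag{19}$$

$$\Lambda\ge1:\qquad\mathbb E[Z_1+Y;Z_1=m]=o\big(\mathbb E[\Theta;Z_1=m]\big).\tag{20}$$

These imply the theorem, because equation 15 gives $[K^-]_m\asymp\mathbb E[\Theta;Z_1=m]$ and

$$[K^+]_m\ge(w_L+w_1m)\,\mathbb P(Z_1=m),\qquad|[K^+]_m|\lesssim\mathbb E[Z_1+Y;Z_1=m].$$

**Step 1 – The case $\Lambda<1$.** We first note that $\mathbb P(Z_1=m)\gtrsim\omega_m$ for positive $m\in\mathbb D$. For odd $m$, consider the event $Z_2=1$, $\xi_{1,1}=m$. For even $m$, consider $Z_2=3$ with family sizes $m-1,1,0$. On these events $\Theta>0$, so $[K^-]_m>0$ as well. Also $\mathbb P(Z_1=0)>0$ when $0\in\mathbb D$.

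Let $f(x)=b_1\sqrt x-a\log x$ for $x\ge x_0$, extended linearly to $f(0)=0$. For large $x_0$, this function is concave and nondecreasing, with $0\le f(x)\le b_1\sqrt x$. By equation 14, $\mathbb E[\xi_{1,1}e^{f(\xi_{1,1})}]\lesssim\sum_kk^{-3/2}<\infty$.

By equation 18, we can choose $b$ with $b_1\sqrt{\bar\xi_1}<b<\beta(Z_2)$. The variable $\Theta$ does not involve the $\xi_{1,i}$. So Lemma 4 and Hölder's inequality give

$$\mathbb E\big[\Theta^6e^{f(Z_1)}\big]\lesssim\mathbb E\big[\Theta^6e^{b\sqrt{Z_2}}\big]<\infty.$$

Hence $\mathbb E[\Theta^6;Z_1=m]\lesssim e^{-f(m)}=m^{5/2}\omega_m$ for large $m$. Since $\Theta\le\sqrt m+m^{-5/2}\Theta^6$,

$$\mathbb E[\Theta;Z_1=m]\le\sqrt m\,\mathbb P(Z_1=m)+C\omega_m.$$

This proves equation 19 for large $m$. The remaining $m\in\mathbb D$ are absorbed in the constant.

**Step 2 – A lower bound when $\Lambda\ge1$.** Choose $2\le l<L$ with $\chi_2\cdots\chi_l\ge1$. Let $\zeta_i$ be i.i.d. with generating function $Q_l$. Their mean is $\bar\zeta=\bar\xi_1\cdots\bar\xi_{l-1}$, so equation 17 gives

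$$b_l\big/\sqrt{\bar\zeta}=b_1\big/\sqrt{\chi_2\cdots\chi_l}\le b_1.$$

The event $Z_{l+1}=1$ has positive probability. Therefore

$$\mathbb E[\Theta;Z_1=m]\gtrsim\sum_{k\text{ odd}}k\,\theta_l(k)\,p_{l,k}\,\mathbb P(\zeta_1+\dots+\zeta_k=m).$$

The variable $\zeta_1$ takes the values $1$ and $3$ with positive probability. If $\sigma(0)=0$, it is odd and has span $2$. Otherwise it also takes the value $0$ and has span $1$.

Consider the odd $k$ with $|k-m/\bar\zeta|\le\sqrt m$. For large $m\in\mathbb D$, Fact 3 shows that each of them has $\mathbb P(\zeta_1+\dots+\zeta_k=m)\gtrsim m^{-1/2}$. Each also has $b_l\sqrt k\le b_1\sqrt m+O(1)$, and there are $\asymp\sqrt m$ of them. By equation 14,

$$\mathbb E[\Theta;Z_1=m]\gtrsim m^{1+a/2}\,\omega_m.\tag{21}$$

**Step 3 – Trees with no large family above the first layer.** Fix $\kappa>0$ with $(1-\kappa)(1+a/2)>1+\kappa$. Let $\mathcal E$ be the event that $\xi_{l,i}\le m^{1-\kappa}$ for all $2\le l<L$ and $i\le Z_{l+1}$. We claim that

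$$\mathbb P(Z_1=m,\ \mathcal E)\lesssim\omega_m.\tag{22}$$

Let $H=\max_l\mathbb E\big[\xi_{l,1}e^{\frac34b_l\sqrt{\xi_{l,1}}}\big]$, which is finite. Whenever $0\le\lambda\sqrt t\le\frac34b_l$,

$$\mathbb E[e^{\lambda\xi_{l,1}};\ \xi_{l,1}\le t]\le1+H\lambda\le e^{H\lambda}.\tag{23}$$

Apply this to generations $2,\dots,L-1$ in turn, with $t=m^{1-\kappa}$. For each fixed $M$ and all large $m$, we get

$$\mathbb E\big[e^{MZ_2/\sqrt m};\ \mathcal E\big]\le\exp\big(H^{L-2}M/\sqrt m\big)\le2.\tag{24}$$

Next let $S_k=\xi_{1,1}+\dots+\xi_{1,k}$, and split the event $S_k=m$ according to its largest term.

If all terms are at most $m/4$, use Markov's inequality and equation 23 with $t=m/4$ and $\lambda=\frac32b_1/\sqrt m$. This part has probability at most $e^{-\frac32b_1\sqrt m}e^{H\lambda k}$.

If some term exceeds $m/4$, take $\lambda=\frac23b_1/\sqrt m$. For $0\le j<3m/4$ we have $\sqrt m-\sqrt{m-j}\le\frac23j/\sqrt m$, so $p_{1,m-j}\lesssim\omega_me^{\lambda j}$. By equation 23 with $t=m$, this part has probability at most

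$$k\sum_{j<3m/4}p_{1,m-j}\,\mathbb P(S_{k-1}=j)\lesssim k\,\omega_m\,e^{H\lambda k}.$$

Thus $\mathbb P(S_k=m)\lesssim\omega_m(1+k)\,e^{\frac32Hb_1k/\sqrt m}$, uniformly in $k$. Set $k=Z_2$ and take the expectation on $\mathcal E$. The Cauchy-Schwarz inequality and equation 24 give equation 22.

**Step 4 – Conclusion when $\Lambda\ge1$.** We have

$$\mathbb E[Z_1+Y;Z_1=m]\le\mathbb E[Y;Y>m^{1+\kappa}]+2m^{1+\kappa}\,\mathbb P(Z_1=m,\mathcal E)+2m^{1+\kappa}\,\mathbb P(Z_1=m,\mathcal E^c).$$

By equation 18, $\beta(Y)>0$, so the first term is $O\big(\exp(-cm^{(1+\kappa)/2})\big)=o(\omega_m)$. The second is $O(m^{1+\kappa}\omega_m)$ by equation 22. Since $\kappa<a/2$, both are negligible compared with equation 21.

On $\mathcal E^c$, equation 14 gives $\Theta\gtrsim m^{(1-\kappa)(1+a/2)}$. By the choice of $\kappa$, the third term is therefore also $o(\mathbb E[\Theta;Z_1=m])$. This proves equation 20. □

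### B.5 DIVERGENCE AND CONVERGENCE

*Proof of Theorem 2.*

**Step 1 – Negative eigenvalues.** By equations 15 and 20, there is $m_0$ such that $[K]_m<0$ for all $m>m_0$ in $\mathbb D$. It depends on the step sizes only through a bound on their ratios.

Split $K$ at degree $m_0$. The Gram matrix of the low-degree part has rank at most $n_0=\binom{m_0+d}d$. The Gram matrix of the remainder is negative definite by Fact 2. So $\mathbf K$ is negative definite on a subspace of dimension at least $n-n_0$.

**Step 2 – An invariant cone.** Let $\varrho=\|I-\mathbf K\|$, which exceeds $1$. Let $\Pi$ project onto the eigenspaces of $I-\mathbf K$ with eigenvalues of modulus $\varrho$. Let $\varrho'\in[0,\varrho)$ bound the moduli of the other eigenvalues. Choose $\delta$ with

$$\varrho_1:=\varrho-2\delta>\max(1,\varrho'+2\delta),$$

and take $\varepsilon$ from Proposition 1. Consider the open set

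$$\mathcal C=\big\{r:\ \|\Pi r\|>\max(1,\|(I-\Pi)r\|)\big\}.$$

If $r\in\mathcal C$, then $\|r\|\le2\|\Pi r\|$. If in addition $W$ lies in the ball of radius $\varepsilon\sqrt N$, equation 7 gives

$$\|\Pi r^+\|\ge\varrho_1\|\Pi r\|,\qquad\|(I-\Pi)r^+\|\le(\varrho'+2\delta)\|\Pi r\|.$$

In particular, $r^+\in\mathcal C$.

**Step 3 – Entering the cone.** Fix $k_0$. By Proposition 1, applied with arbitrarily small tolerances, the first $k_0$ iterations move the weights by $O_{\mathbb P}(1)$, and

$$r^{(k_0)}=(I-\mathbf K)^{k_0}r^{(0)}+o_{\mathbb P}(1).$$

The limit law of $r^{(0)}$ is a nondegenerate Gaussian, so its projection by $\Pi$ is almost surely nonzero. Hence $\liminf_N\mathbb P(r^{(k_0)}\in\mathcal C)$ tends to $1$ as $k_0\to\infty$.

**Step 4 – Leaving the ball.** Suppose that $r^{(k_0)}\in\mathcal C$. While the weights stay in the ball, $\|\Pi r^{(k)}\|$ grows by a factor at least $\varrho_1$ per iteration and remains below $C\sqrt N$. So the weights first leave the ball at some time $k_1\le k_0+C\log N$. Summing the displacements gives

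$$\varepsilon\sqrt N<O_{\mathbb P}(1)+2C\sum_{k_0\le k<k_1}\|\Pi r^{(k)}\|\le O_{\mathbb P}(1)+\frac{2C}{1-1/\varrho_1}\,\|r^{(k_1-1)}\|.$$

Thus $\mathcal L^{(k_1-1)}\ge cN$, outside an event of vanishing probability. The constants $c,C$ do not depend on $k_0$. Letting $N\to\infty$ and then $k_0\to\infty$ completes the proof. □

*Proof of Theorem 3.*

**Step 1 – Positivity.** By Fact 2, $\mathbf K^+\succeq\bar\gamma_L(1-\alpha_L)\mathbf\Sigma_L\succ0$. In case (a), Proposition 2 gives $\mathbf K\succeq\frac12\mathbf K^+\succ0$.

In case (b), fix the ratios in the statement. The $\alpha_l$ with $l<L$ are then fixed, and the $w_l$ with $l<L$ are proportional to $\bar\gamma_L/\mu_{L-1}$. By equations 15 and 19, for all $m\in\mathbb D$,

$$[K]_m\ge\bar\gamma_L\Big(\Sigma_L(1)(1-\alpha_L)+\frac{cm-C\sqrt{m+1}}{\mu_{L-1}}\Big)\mathbb P(Z_1=m).$$

The numerator is bounded below in $m$, and $\alpha_L$ is proportional to $1/\mu_{L-1}$. So all these coefficients are positive once $\mu_{L-1}$ is large enough. Fact 2 then gives $\mathbf K\succ0$.

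**Step 2 – The largest eigenvalue.** In both cases $K^-$ has nonnegative coefficients, so $\mathbf K\preceq\mathbf K^+$. Let $t_l=\pi_l\Gamma_l(1)$. Then $t_{L-1}=\bar\eta_L\chi_L\le L_\sigma\alpha_L$, and $t_{l-1}=\bar\eta_l\chi_lt_l\le t_l/4$ for $2\le l<L$. Schur's inequality and equation 10 give

$$\|\mathbf K^+\|\le1-\alpha_L+\sum_{l<L}\frac{t_l}{L_\sigma}\le1-\alpha_L+\tfrac43\alpha_L\le\tfrac43.\tag{25}$$

**Step 3 – Iteration.** By Steps 1 and 2, $\|I-\mathbf K\|<1$. Choose $\delta$ with $\varrho=\|I-\mathbf K\|+\delta<1$. While the weights stay in the ball of Proposition 1, we have $\|r^{(k)}\|\le\varrho^k\|r^{(0)}\|$, and the path has length at most $C\|r^{(0)}\|/(1-\varrho)$. This is below $\varepsilon\sqrt N$ with probability tending to one. By induction, the weights never leave the ball. They therefore converge, and the limit has zero loss. □

*Proof of Proposition 3.* Change (i) deletes the second term in the bracket of equation 13 for every $l<L$. So Proposition 1 holds with $\mathbf K^+$ in place of $\mathbf K$. Its spectrum lies in $(0,\frac43]$, and Step 3 above applies.

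For change (ii), use the identity

$$X_l^\top(X_lX_l^\top+\varepsilon_0I)^{-1}=(X_l^\top X_l+\varepsilon_0I)^{-1}X_l^\top.$$

For $l\ge2$ we have $\mathbf\Sigma_l\succ0$, so this matrix has norm at most $C/\sqrt N$ in the ball when $\varepsilon$ is small. Hence $\operatorname{dist}(W^+,W)\le C\|r\|$ still holds.

In equation 13, the factor $\langle P_{l,i},X_{l,j}\rangle$ becomes the $(i,j)$ entry of $P_l^\top X_l(X_l^\top X_l+\varepsilon_0I)^{-1}$. For $l\ge2$, this matrix is within $C\varepsilon$ of $I$. For $l=1$, it is a fixed matrix $M$ with $0\preceq M\preceq I$. So Proposition 1 holds with $\mathbf K$ replaced by

$$\gamma_1\pi_1\,M\odot\mathbf\Gamma_1+\Big(\gamma_L(1-\alpha_L)+\sum_{l=2}^{L-1}\gamma_l\pi_l\big(\Gamma_l(1)-\alpha_l\tilde\Gamma_l(1)\big)\Big)I.$$

Since $0\le\phi\le L_\sigma$, we have $0\le\alpha_l\tilde\Gamma_l(1)\le\Gamma_l(1)/4$. This matrix is therefore positive definite. The computation in equation 25 bounds its norm by $\frac43$, and Step 3 above applies again. □
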